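\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rsep}{\mathcal{R}^{\mathrm{sep}}_T}
\newcommand{\Rall}{\mathcal{R}^{\star}_T}
\newcommand{\braket}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{The Optimal Regret of Dual Averaging with Separable Regularizers\\
And Application to Learning on a Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dual averaging over distributions on a compact metric space $S$, with Lipschitz losses, and ask how small the regret can be made by choosing the Csisz\'ar divergence, the reference measure and the learning rates. We work in the larger class of separable regularizers, whose potential may vary with the point and with the round, and determine its optimal regret up to universal constants, for every $S$ and every horizon $T$. On every convex set, the answer is the regret bound of the Hedge algorithm on a single cover. On uniformly fat sets, no separable regularizer removes the factor $\sqrt{\ln T}$ from the regret of Hedge. Over all spaces, the largest ratio to the minimax regret is of order $T^{1/4}$. For the Lebesgue measure, we also show that the known rate of each $\omega$-potential is tight, and that the logarithmic factor remains when the potential and the learning rates are chosen from the data.
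\end{abstract}

%======================================================================
\section{Introduction}

Let $(S,d)$ be a compact metric space of diameter $D>0$. A decision maker plays $T$ rounds of the game described in Problem~\ref{prob:online}. The Lipschitz constant is normalized to $1$, and no convexity is assumed.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE The decision maker commits to a Borel probability measure $x^{(t)}$ on $S$.
\STATE The environment discloses a $1$-Lipschitz function $\ell^{(t)}:S\to\Rbb_+$.
\STATE The decision maker pays $\braket{\ell^{(t)}}{x^{(t)}}=\int_S\ell^{(t)}\,dx^{(t)}$.
\ENDFOR
\end{algorithmic}
\floatname{algorithm}{Problem}
\caption{Learning with Lipschitz losses on a metric space.}
\label{prob:online}
\end{algorithm}

With $L^{(t)}=\sum_{\tau\le t}\ell^{(\tau)}$, the regret is
\[
R^{(T)}=\sum_{t=1}^T\braket{\ell^{(t)}}{x^{(t)}}-\min_{s\in S}L^{(T)}(s).
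\]
The \emph{worst-case regret} of an algorithm is the supremum of $R^{(T)}$ over loss sequences. Its infimum over all algorithms is the minimax regret $\Rall(S)$.

The simplest approach is to run the Hedge algorithm~\cite{cbl} on a finite cover. If $\Ncal(\epsilon)$ is the least number of closed balls of radius $\epsilon$, centered in $S$, that cover $S$, then its regret is at most
\begin{equation}
\label{eq:cover}
C_T(S)=\inf_{\epsilon>0}\Big\{\epsilon T+D\sqrt{T\ln\Ncal(\epsilon)}\Big\}.
\end{equation}
One can also run Hedge directly on the continuum~\cite{mm,kbtb}. Krichene~\cite{k15} placed this algorithm in a large family, namely Nesterov's dual averaging~\cite{nesterov} regularized by the Csisz\'ar divergence of an $\omega$-potential. On uniformly fat subsets of $\Rbb^n$, he obtained regret $\Ocal(\sqrt{T\ln T})$ for the entropy, and $\Ocal(T^{1-1/(2+nq)})$ for strongly convex divergences whose integrand grows like $z^{1+q}$. Balandat et al.~\cite{bktb} extended the analysis to metric spaces with a regular reference measure. They proved a lower bound of order $\sqrt T$, and left open how the reference measure should be chosen.

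There are reasons to expect that a better potential or measure would improve on~\eqref{eq:cover}. A change of potential removes the logarithmic factor for multi-armed bandits~\cite{ab}, gives optimal quantile regret~\cite{negrea}, and accommodates unbounded losses~\cite{alquier}. Moreover, \eqref{eq:cover} is not the minimax rate. Chaining~\cite{rst,cggg} gives
\begin{equation}
\label{eq:dudley}
\Rall(S)=\Ocal\Big(\sqrt T\int_0^D\sqrt{\ln\Ncal(\epsilon)}\,d\epsilon\Big),
\end{equation}
and the perturbed leader has regret $\Ocal(\sqrt T)$ in fixed dimension~\cite{sn}. On the other side, the closest lower bounds that we know concern exponential weights with a uniform prior on a finite set~\cite{abl,gps}. They do not apply when the potential and the prior are free.

In this article, we determine what this design space can achieve. We allow any reference measure and any potential. We also let both change from round to round, and let the potential change from point to point. Denote by $\Rsep(S)$ the infimum of the worst-case regret over these \emph{separable} methods (Definition~\ref{def:sep}). Our main result, Theorem~\ref{thm:main}, is that for every $S$ and $T$, it is within universal constant factors of
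\begin{equation}
\label{eq:gamma}
\Gamma_T(S)=\inf_{s_1,\dots,s_N}\Big\{T\max_{s\in S}\min_k d(s,s_k)+\sqrt T\,\max_k d(s_1,s_k)\sqrt{\ln(k+1)}\Big\},
\end{equation}
where the infimum is over finite sequences of distinct points of $S$. Thus a separable regularizer can exploit one cover and the distances to one center, and nothing more. On convex sets even the center does not help, and $\Gamma_T$ is of the order of~\eqref{eq:cover}. Table~\ref{table:rates} gives some consequences.

\begin{table}[h]
\centering
\small
\def\arraystretch{1.5}
\begin{tabular}{|l|c|c|}
\hline
Assumptions on $S$ & Best separable method (Section~\ref{sec:lower}) & Any algorithm, by~\eqref{eq:dudley}\\
\hline
uniformly fat in $\Rbb^n$, $T$ large & $\Theta\big(D\sqrt{nT\ln T}\big)$ & $\Ocal\big(D\sqrt{nT}\big)$\\
\hline
unit ball of a norm on $\Rbb^n$, $T\ge n$ & $\Theta\big(\sqrt{nT\ln(eT/n)}\big)$ & $\Ocal\big(\sqrt{nT}\big)$\\
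\hline
convex, $\ln\Ncal(\epsilon)=\Theta(\epsilon^{-p})$, $0<p<2$ & $\Theta\big(T^{(p+1)/(p+2)}\big)$ & $\Ocal\big(\sqrt T\big)$\\
\hline
\end{tabular}
\caption{Worst-case regret with and without separability.}
\label{table:rates}
\end{table}

Section~\ref{sec:sep} defines separable methods and proves the upper bound. Section~\ref{sec:lower} proves the matching lower bound, which is the main contribution. In Section~\ref{sec:lebesgue}, we return to the Lebesgue measure on a uniformly fat set. There we show that the rates of~\cite{k15} are tight for each individual potential, and that choosing the potential adaptively does not remove the logarithm. Section~\ref{sec:conclusion} discusses the scope of the results.

%======================================================================
\section{Separable Dual Averaging on a Metric Space}
\label{sec:sep}

We write $B(s,r)$ for the closed ball in $S$. A set is $\epsilon$-separated if its distinct points are at distance at least $\epsilon$. A maximal $\epsilon$-separated subset of $S$ is finite, and every point of $S$ is within $\epsilon$ of it.

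\subsection{Separable regularizers}

At round $t$, dual averaging minimizes $\braket{L^{(t-1)}}{x}+\psi_t(x)$, where the learning rate is absorbed into $\psi_t$. The regularizer is separable if it has the form
\[
\psi_t(x)=\int_S f_t\Big(s,\frac{dx}{d\mu_t}(s)\Big)\mu_t(ds),
\]
with $f_t(s,\cdot)$ strictly convex on $\Rbb_+$. Introduce a multiplier $\nu$ for the constraint $x(S)=1$. The optimality condition then says that the density at $s$ is a nondecreasing function of $\nu-L^{(t-1)}(s)$, namely the derivative of the conjugate of $f_t(s,\cdot)$. We take this form of the solution as the definition.

\begin{definition}
\label{def:sep}
A \emph{separable method} is given by $\sigma$-finite Borel measures $\mu_t$ on $S$ and Borel functions $\phi_t:S\times\Rbb\to[0,\infty]$, nondecreasing in the second argument, for $t=1,\dots,T$. We require that for every Lipschitz $L:S\to\Rbb$ there is a $\nu\in\Rbb$ for which
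\[
X_t(L)(ds)=\phi_t\big(s,\nu-L(s)\big)\,\mu_t(ds)
\]
is a probability measure. The method plays $x^{(t)}=X_t(L^{(t-1)})$.
\end{definition}

The pairs $(\mu_t,\phi_t)$ are fixed before the game, and may depend on $(S,d)$ and $T$ in any way. By monotonicity, two admissible values of $\nu$ give the same measure. In particular, adding a constant to $L$ does not change $X_t(L)$.

\begin{example}[$\omega$-potentials]
\label{ex:omega}
By~\cite[Proposition 3]{k15}, dual averaging with an $\omega$-potential $\phi$ and learning rates $(\eta_t)$ corresponds to the normalized Lebesgue measure and $\phi_t(s,z)=\phi(\eta_tz)_+$. This includes the entropy and the $L^p$ regularizers. The methods of~\cite{bktb} are obtained by changing the measure.
\end{example}

\begin{example}[Priors and covers]
Taking $\phi_t(s,z)=e^{\eta_tz}$ gives Hedge with an arbitrary prior $\mu_t$. The prior can be uniform on a cover that is refined over time, or a mixture of covers at all scales. The learning rate can also depend on $s$, as in the multi-scale algorithms of~\cite{bdhn}.
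\end{example}

We will use two standard facts.

\begin{lemma}
\label{lem:mono}
For any separable method and any Lipschitz $L$ and $h$, the function $u\mapsto\braket{h}{X_t(L+uh)}$ is nonincreasing.
\end{lemma}
\begin{proof}
Let $w=\nu-L-uh$ and $w'=\nu'-L-u'h$, where $\nu,\nu'$ are the corresponding multipliers. Then
\[
0\le\int_S(w-w')\big(\phi_t(s,w)-\phi_t(s,w')\big)d\mu_t=-(u-u')\braket{h}{X_t(L+uh)-X_t(L+u'h)},
\]
because both measures have mass one.
\end{proof}

\begin{lemma}
\label{lem:two}
$\Rall(S)\ge D\sqrt{T/8}$.
\end{lemma}
\begin{proof}
Let $d(a,b)=D$, and take $\ell^{(t)}=\frac D2+\gamma_t\big(d(\cdot,a)-\frac D2\big)$ with independent uniform signs $\gamma_t$. Any algorithm has expected loss $DT/2$. The better of $a$ and $b$ has loss $DT/2-\frac D2|\sum_t\gamma_t|$, and $\Exp|\sum_t\gamma_t|\ge\sqrt{T/2}$ by Khintchine's inequality.
\end{proof}

\subsection{A general regret bound}

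The upper bound is attained by a weighted entropy of the kind used in~\cite{bdhn}. Points close to the center $s_1$ can afford a larger learning rate, since their losses are close to those of $s_1$.

\begin{proposition}
\label{prop:upper}
$\Rsep(S)\le5\,\Gamma_T(S)$.
\end{proposition}
\begin{proof}
Fix $s_1,\dots,s_N$, and let $\epsilon=\max_s\min_kd(s,s_k)$ and $\Lambda=\max_kd(s_1,s_k)\sqrt{\ln(k+1)}$. If $N=1$, always playing $s_1$ is a separable method with regret at most $\epsilon T$. Otherwise $\Lambda>0$. Discard the points with $\ln(k+1)>T$. They are within $\Lambda/\sqrt T$ of $s_1$, so the remaining points cover $S$ with radius $\epsilon+\Lambda/\sqrt T$. On these points, use in every round
\[
\mu(\{s_k\})=w_k=\frac1{(k+1)^2},\qquad \phi(s_k,z)=e^{z/\theta_k},\qquad\theta_k=\frac{\Lambda\sqrt T}{\ln(k+1)}.
\]
Define
\[
\xi(L)=\max_{\nu\in\Rbb}\Big\{\nu-\sum_k\theta_kw_ke^{(\nu-L(s_k))/\theta_k}\Big\}.
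\]
The maximizer $\nu$ is the multiplier for which the masses $x_k=w_ke^{(\nu-L(s_k))/\theta_k}$ sum to one.

Let $\ell$ be $1$-Lipschitz and $z_k=(\ell(s_k)-\ell(s_1))/\theta_k$. Then $|z_k|\le\sqrt{\ln(k+1)/T}\le1$ and $\theta_kz_k^2\le\Lambda/\sqrt T$. Evaluate the objective of $\xi(L+\ell)$ at $\nu+\ell(s_1)$, and use $e^{-z}\le1-z+z^2$ on $[-1,1]$. This gives
\[
\xi(L+\ell)-\xi(L)\ge\ell(s_1)+\sum_k\theta_kx_k(1-e^{-z_k})\ge\braket{\ell}{x}-\frac\Lambda{\sqrt T}.
\]
The total loss of the method is therefore at most $\xi(L^{(T)})-\xi(0)+\Lambda\sqrt T$. Taking $\nu=0$ shows that $\xi(0)\ge-\sum_k\theta_kw_k\ge-\Lambda\sqrt T$. Since $x_k\le1$, we also have, for each remaining $k$,
\[
\xi(L)\le\nu\le L(s_k)+\theta_k\ln(1/w_k)=L(s_k)+2\Lambda\sqrt T.
\]
Adding the discretization error $\epsilon T+\Lambda\sqrt T$ gives $R^{(T)}\le\epsilon T+5\Lambda\sqrt T$.
\end{proof}

%======================================================================
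\section{Lower Bounds for Separable Regularizers}
\label{sec:lower}

We first treat a space that contains two large clusters far from each other. We then show that this is the only obstruction.

\subsection{Two separated clusters}

\begin{proposition}
\label{prop:clusters}
Let $c_0=1/120000$ and $0<\epsilon\le\Delta$. Suppose that $A,B\subset S$ are $\epsilon$-separated sets with at least $N\ge1$ points each, and that $d(A,B)\ge\Delta$. Then the worst-case regret $R$ of every separable method satisfies
\[
R\ge c_0\min\Big\{\epsilon T,\ \Delta\sqrt{T\ln(N+1)}\Big\}.
\]
\end{proposition}

In this bound, the number of points at the small scale $\epsilon$ is charged at the large scale $\Delta$. To prove it, we let the environment select subsets $I\subset A$ and $J\subset B$, penalize all other points, and play a two-action game between $I$ and $J$. In that game, the method must not move its mass too slowly or too quickly. Testing these two requirements with a drifting and an oscillating sequence is a familiar idea for exponential weights~\cite{abl,gps}. What is needed here is a comparison between different subsets. By separability, each subset has its own interval of multipliers over which its mass rises. We show that these intervals are long, that they lie close together, and that about $\ln N$ of them do not overlap.

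Fix a separable method, and set $\kappa=\Delta/12$, $\sigma=2\epsilon/\Delta\le2$ and $Q=R/\kappa$. We may assume that $R\le c_0\epsilon T$. Together with Lemma~\ref{lem:two}, this gives
\begin{equation}
\label{eq:Q}
\frac Q\sigma=\frac{6R}\epsilon\le\frac T{20000},\qquad\sqrt T\le Q\le\frac T{10^4}.
\end{equation}

\paragraph{The losses.}
For $i\in A\cup B$, define the cell $C_i=\{s:d(s,i)<\epsilon/3\}$. The cells are disjoint. The function
\[
h(s)=\max\big\{-1,\ \min\{1,\ 6\,d(s,A)/\Delta-3\}\big\}
\]
equals $-1$ on the cells of $A$ and $+1$ on the cells of $B$, and $\kappa h$ is $\frac12$-Lipschitz. Given nonempty $I\subset A$ and $J\subset B$, let $g(s)=\min\{\epsilon/3,\ d(s,I\cup J)\}$. Then $g=d(\cdot,i)$ on $C_i$ for $i\in I\cup J$, and $g=\epsilon/3$ outside these cells.

A \emph{path} is a real sequence $u_1=0,u_2,\dots,u_{T+1}$ with $|u_{t+1}-u_t|\le1$. It defines the nonnegative $1$-Lipschitz losses
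\[
\ell^{(t)}=\tfrac12g+\kappa\big(1+(u_{t+1}-u_t)h\big).
\]
On these losses the method plays $x^{(t)}=x_t(u_t)$, where $x_t(u)=X_t\big(\frac{t-1}2g+\kappa uh\big)$. Let $m_t(u)=\braket{h}{x_t(u)}\in[-1,1]$, which is nonincreasing in $u$ by Lemma~\ref{lem:mono}. Let $e_t(u)$ be the mass of $x_t(u)$ outside the cells of $I\cup J$.

Some point of $I\cup J$ has cumulative loss $\kappa T-\kappa|u_{T+1}|$, and $\frac12\braket{g}{x_t(u)}\ge\kappa\sigma e_t(u)$. Hence every path satisfies
\begin{equation}
\label{eq:path}
\sum_{t=1}^T\Big[(u_{t+1}-u_t)\,m_t(u_t)+\sigma e_t(u_t)\Big]+|u_{T+1}|\le Q.
\end{equation}

\paragraph{Transition intervals.}
Fix a round $t$, which we omit from the notation. For $i\in A\cup B$ and $K\subset A\cup B$, define the nondecreasing functions
\[
\Phi_i(z)=\int_{C_i}\phi_t\Big(s,\ \kappa z-\frac{t-1}2d(s,i)\Big)\mu_t(ds),\qquad\Phi_K=\sum_{i\in K}\Phi_i.
\]
The function $\Phi_i$ does not depend on the selected pair $(I,J)$. By Definition~\ref{def:sep}, for every $(I,J)$ and $u$ there is a real $z=\nu/\kappa$ such that the masses which $x_t(u)$ gives to the cells of $I$ and to the cells of $J$ are
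\begin{equation}
\label{eq:masses}
P_I=\Phi_I(z+u),\qquad P_J=\Phi_J(z-u).
\end{equation}
The \emph{transition interval} of $K$ at round $t$ has the endpoints
\[
\alpha_K=\inf\{z:\Phi_K(z)\ge\tfrac14\},\qquad\beta_K=\sup\{z:\Phi_K(z)\le\tfrac34\}.
\]
These lie in $[-\infty,\infty]$ and satisfy $\alpha_K\le\beta_K$. Neither decreases when $K$ is replaced by a subset.

\begin{lemma}[The intervals are close]
\label{lem:close}
Let $U=\lceil96Q\rceil$ and fix $(I,J)$. In all but at most $T/8$ rounds, there is a real $z$ with $\beta_I\le z+U$ and $\alpha_J\ge z-U$. The same statement holds with $I$ and $J$ exchanged.
\end{lemma}
\begin{proof}
By~\eqref{eq:Q}, $U\le97Q\le T/96$. Split the rounds into $\lceil T/U\rceil\le2T/U$ consecutive blocks of length $U$, the last one possibly shorter. For a given block, consider the path that increases by $1$ in each round of the block and is constant otherwise. Then $|u_{T+1}|$ is the length of the block, and $m_t(u_t)\ge m_t(U)$. So~\eqref{eq:path} gives
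\[
\sum_{t\in\text{block}}\big(1+m_t(U)\big)+\sigma\sum_{t=1}^Te_t(u_t)\le Q.
\]
All terms are nonnegative. Summing over the blocks gives $\sum_t(1+m_t(U))\le2QT/U$. For the first block we have $u_t=U$ for all $t>U$, which gives $\sum_te_t(U)\le U+Q/\sigma$.

At $u=U$ we have $1+m_t(U)\ge2P_J$ and $1-P_I=P_J+e_t(U)$. The average of $1-P_I$ over the rounds is therefore at most
\[
\frac QU+\frac UT+\frac Q{\sigma T}\le\frac1{32}.
\]
By Markov's inequality, $P_I>3/4$, and hence $P_J<1/4$, in all but $T/8$ rounds. The claim follows from~\eqref{eq:masses}. To exchange $I$ and $J$, use decreasing paths.
\end{proof}

The regularizer may change arbitrarily between rounds, so the value of $u$ at which the mass passes from $J$ to $I$ can move over time. The next proof uses a path with two components. One follows this value, and the other oscillates with a random phase.

\begin{lemma}[The intervals are long]
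\label{lem:long}
Let $W=\lfloor T/(1400Q)\rfloor$ and fix $(I,J)$. In all but at most $T/8$ rounds, the transition intervals of $I$ and $J$ have total length at least $W$.
\end{lemma}
\begin{proof}
By~\eqref{eq:Q}, $7\le W\le Q$. Let $(y_t)_{t>W}$ be the sequence of period $4W$ that goes from $0$ to $W$ and back in steps of $1/2$, with a uniformly random phase. Define a deterministic sequence by $c_{W+1}=0$ and
\[
c_{t+1}=c_t+\tfrac12\sign(\bar m_t),\qquad\bar m_t=\Exp m_t(c_t+y_t).
\]
Consider the random path that moves linearly from $0$ to $y_{W+1}$ in the first $W$ rounds, and equals $u_t=c_t+y_t$ for $t>W$.

For $t>W$, let $\bar e_t=\Exp e_t(u_t)$ and $\delta_t=m_t(c_t)-m_t(c_t+W)\ge0$. Averaging over the phase,
\[
\Exp\big[(y_{t+1}-y_t)\,m_t(u_t)\big]=\frac1{8W}\Bigg(\sum_{j=0}^{2W-1}m_t\Big(c_t+\frac j2\Big)-\sum_{j=1}^{2W}m_t\Big(c_t+\frac j2\Big)\Bigg)=\frac{\delta_t}{8W}.
\]
The first $W$ rounds contribute at least $-W$ to~\eqref{eq:path}. Taking expectations there gives
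\[
\sum_{t>W}\Big[\frac{\delta_t}{8W}+\frac{|\bar m_t|}2+\sigma\bar e_t\Big]\le Q+W\le2Q.
\]
Call a round $t>W$ \emph{balanced} if $\delta_t\le1/8$, $|\bar m_t|\le1/8$ and $\bar e_t\le1/32$. The number of other rounds is at most
\[
W+128\,QW+32\,Q+\frac{64\,Q}\sigma\le161\,QW+\frac{64\,Q}\sigma\le\frac T8.
\]

Fix a balanced round. By monotonicity, $|m_t|\le1/4$ on $[c_t,c_t+W]$. Each of the events $y_t\le W/4$ and $y_t\ge3W/4$ has probability at least $1/4$. So this interval contains two values $u,u'$ with $u'-u\ge W/2$ at which $e_t\le1/8$. At both values,
\[
P_I+P_J\ge\tfrac78,\qquad|P_I-P_J|\le|m_t|+e_t\le\tfrac38,
\]
and therefore $P_I,P_J\in[\frac14,\frac34]$. By~\eqref{eq:masses}, there are $z,z'$ such that $z+u$ and $z'+u'$ lie in the transition interval of $I$, while $z-u$ and $z'-u'$ lie in that of $J$. The total length is at least
\[
\big[(z'+u')-(z+u)\big]+\big[(z-u)-(z'-u')\big]=2(u'-u)\ge W.\qedhere
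\]
\end{proof}

\begin{lemma}[The intervals rarely overlap]
\label{lem:thin}
Fix a round and a partition of a set $K\subset A\cup B$. All but at most three of the parts $K'$ satisfy $\alpha_{K'}\ge\beta_K$.
\end{lemma}
\begin{proof}
We may assume $\beta_K>-\infty$. Let $p_i$ be the limit of $\Phi_i(z)$ as $z$ increases to $\beta_K$. Then $\sum_{i\in K}p_i\le3/4$. A part with $\alpha_{K'}<\beta_K$ has $\sum_{i\in K'}p_i\ge1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clusters}]
Let $k=\lfloor\log_{16}N\rfloor$. If $k=0$, the claim follows from Lemma~\ref{lem:two}. Otherwise, fix $I_0\subset A$ and $J_0\subset B$ of size $16^k$. For $j=0,\dots,k-1$, split $I_j$ into $16$ equal parts and let $I_{j+1}$ be a uniformly random part. Define $J_{j+1}$ from $J_j$ in the same way. Independently, draw a uniformly random round $t$. All transition intervals below refer to this round.

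Apply Lemma~\ref{lem:close} to $(I_k,J_0)$, and its exchanged version to $(I_0,J_k)$. On an event $\mathcal E$ of probability at least $3/4$, the endpoints of the intervals of all the $I_j$ and $J_j$ are finite, and
\begin{equation}
\label{eq:span}
(\beta_{I_k}-\alpha_{J_0})+(\beta_{J_k}-\alpha_{I_0})\le4U.
\end{equation}
Call an index $j<k$ \emph{good} if the intervals of $I_j$ and $J_j$ have total length at least $W$, and if $\alpha_{I_{j+1}}\ge\beta_{I_j}$ and $\alpha_{J_{j+1}}\ge\beta_{J_j}$. By Lemmas~\ref{lem:long} and~\ref{lem:thin}, each index fails to be good with probability at most $\frac18+\frac3{16}+\frac3{16}=\frac12$. So for each $j$, with probability at least $1/4$, the event $\mathcal E$ holds and $j$ is good. Hence some outcome in $\mathcal E$ has at least $k/4$ good indices.

For this outcome, $\alpha_{I_j}+\alpha_{J_j}$ is nondecreasing in $j$, and increases by at least $W$ at every good index. By~\eqref{eq:span}, its total increase is at most $4U$. Thus $kW\le16U$. Since $W\ge T/(1600Q)$ and $U\le97Q$, we get $Q\ge\sqrt{kT}/1600$. Finally, $\ln(N+1)\le(k+1)\ln16\le9k$, so
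\[
R=\frac{\Delta Q}{12}\ge\frac{\Delta\sqrt{T\ln(N+1)}}{57600}.\qedhere
\]
\end{proof}

\subsection{Regret analysis}

A finite metric space without two large distant clusters has a center in the sense of~\eqref{eq:gamma}. This is the content of the next lemma, which is proved in the Appendix.

\begin{lemma}
\label{lem:center}
Let $Y$ be a finite metric space and $\Lambda>0$. Suppose that all disjoint nonempty $A,B\subset Y$ satisfy
\[
d(A,B)\sqrt{\ln\big(1+\min\{|A|,|B|\}\big)}\le\Lambda.
\]
Then $Y$ can be enumerated as $s_1,\dots,s_N$ so that $d(s_1,s_k)\sqrt{\ln(k+1)}\le8\Lambda$ for all $k$.
\end{lemma}

\begin{theorem}[Optimal Regret of Separable Dual Averaging]
\label{thm:main}
For every compact metric space $S$ and every $T\ge1$,
\[
10^{-7}\,\Gamma_T(S)\le\Rsep(S)\le5\,\Gamma_T(S).
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Let $R>0$ be the worst-case regret of a separable method. Set $\epsilon=2R/(c_0T)$, and let $Y$ be a maximal $\epsilon$-separated subset of $S$.

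Apply Proposition~\ref{prop:clusters} to disjoint nonempty $A,B\subset Y$, with $\Delta=d(A,B)$. Since $c_0\epsilon T>R$, the second term must attain the minimum. So $Y$ satisfies the hypothesis of Lemma~\ref{lem:center} with $\Lambda=R/(c_0\sqrt T)$. Using the resulting enumeration in~\eqref{eq:gamma} gives
\[
\Gamma_T(S)\le\epsilon T+8\Lambda\sqrt T=10R/c_0.\qedhere
\]
\end{proof}

\subsection{Convex sets and uniformly fat sets}

The concluding section of~\cite{k15} compares dual averaging on the continuum with learning on a cover. On convex sets, the best versions of the two approaches have the same regret up to a universal constant.

\begin{corollary}
\label{cor:convex}
Let $S$ be a compact convex subset of a normed space, of finite or infinite dimension. For every $T\ge1$,
\[
10^{-7}\,C_T(S)\le\Rsep(S)\le C_T(S).
\]
\end{corollary}
\begin{proof}
Hedge on a cover is separable, which gives the upper bound. Let $R$ be the worst-case regret of a separable method, and $\epsilon=8R/(c_0T)$. If $\epsilon\ge D$, then $\Ncal(\epsilon)=1$ and $C_T(S)\le8R/c_0$.

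Otherwise, let $Y$ be a maximal $\epsilon$-separated subset of $S$, so that $|Y|\ge\Ncal(\epsilon)$, and let $d(a,b)=D$. The subsets $A=\frac34a+\frac14Y$ and $B=\frac34b+\frac14Y$ of $S$ are $\frac\epsilon4$-separated, and $d(A,B)\ge D/2$. Since $c_0\epsilon T/4>R$, Proposition~\ref{prop:clusters} gives $D\sqrt{T\ln\Ncal(\epsilon)}\le2R/c_0$. Hence $C_T(S)\le10R/c_0$.
\end{proof}

The last two rows of Table~\ref{table:rates} follow by optimizing~\eqref{eq:cover}. For the unit ball, we use $\epsilon^{-n}\le\Ncal(\epsilon)\le(3/\epsilon)^n$ for $\epsilon\le1$.

Now let $S\subset\Rbb^n$ be compact with positive volume, let $d$ be given by a norm, and let $\lambda$ be the Lebesgue measure on $S$, scaled to have mass one. Following~\cite{kbtb,k15}, $S$ is \emph{$v$-uniformly fat} if each $s\in S$ belongs to a convex set $K_s\subset S$ with $\lambda(K_s)\ge v>0$. Shrinking $K_s$ towards $s$ gives
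\begin{equation}
\label{eq:fat}
\lambda(B(s,r))\ge v\,(r/D)^n\qquad\text{for }0\le r\le D.
\end{equation}

\begin{corollary}
\label{cor:fat}
If $S\subset\Rbb^n$ is uniformly fat, then $\Rsep(S)\ge\frac{c_0}5D\sqrt{nT\ln T}$ for all sufficiently large $T$.
\end{corollary}
\begin{proof}
Let $d(a,b)=D$ and $\epsilon=T^{-1/4}$. By~\eqref{eq:fat}, the balls $B(a,D/4)$ and $B(b,D/4)$ have positive volume. So each contains an $\epsilon$-separated set of $\Omega(\epsilon^{-n})$ points, which is at least $T^{n/5}$ for large $T$. Apply Proposition~\ref{prop:clusters} with $\Delta=D/2$.
\end{proof}

Entropy dual averaging with the Lebesgue measure has regret $\Ocal\big(D\sqrt{T(n\ln T+\ln(1/v))}\big)$~\cite{kbtb,k15}. For large $T$, no other potential, reference measure or schedule improves on it by more than a universal constant.

We can also determine the largest possible cost of separability. The proof is in the Appendix.

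\begin{corollary}
\label{cor:price}
For every $T\ge1$, with the supremum taken over compact metric spaces of positive diameter,
\[
\frac{c_0}2\,T^{1/4}\le\sup_S\frac{\Rsep(S)}{\Rall(S)}\le55\,T^{1/4}.
\]
\end{corollary}

%======================================================================
\section{Dual Averaging with the Lebesgue Measure}
\label{sec:lebesgue}

In this section, $S\subset\Rbb^n$ is $v$-uniformly fat, and distributions are identified with their densities with respect to $\lambda$.

\subsection{The regret of a given $\omega$-potential}

An $\omega$-potential~\cite{abl,k15} is an increasing $C^1$ diffeomorphism $\phi$ from an open interval that is unbounded below onto $(\omega,\infty)$, where $\omega\le0$, such that $\phi^{-1}$ is integrable on $(0,1)$. Translating the argument of $\phi$ does not change the method, so we assume $\phi(0)=1$. Then $f_\phi(z)=\int_1^z\phi^{-1}$ is convex and nonnegative, and $F(z)=f_\phi(z)/z$ is nondecreasing on $[1,\infty)$.

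The regularizer is $\psi(x)=\int_Sf_\phi(x)\,d\lambda$. The method plays $x^{(t)}=X(\eta_tL^{(t-1)})$, where $X(L)=\phi(\nu-L)_+$ minimizes $\braket Lx+\psi(x)$. As in Definition~\ref{def:sep}, we assume that this update is well defined.

\begin{theorem}
\label{thm:potential}
There is a $c>0$, depending only on $S$ and $\phi$, such that for all $T\ge4$ and all positive nonincreasing learning rates, the worst-case regret is at least
\[
c\inf_{0<r\le1}\Big\{Tr+\sqrt{T\,F(r^{-n})}\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $a\in S$, and let $g=d(\cdot,a)$ and $m(u)=\braket{g}{X(ug)}$. By Lemma~\ref{lem:mono}, $m$ is nonincreasing. The constants $c_1,c_2,C$ below are positive and depend only on $S$ and $\phi$.

For $u>0$, write $X(ug)=\phi(w)_+$ with $w=\nu-ug$. This density has mean one, so $\min w\le0\le\max w$, and $|w|\le uD$. Near $0$ we have $\phi>0$ and $\phi'\ge c_1$. Hence, for small $u$,
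\[
u\big(m(0)-m(u)\big)=\int_Sw\,(\phi(w)-1)\,d\lambda\ge c_1\int_Sw^2\,d\lambda\ge c_1u^2\,\mathrm{Var}_\lambda(g).
\]
The variance is positive. By monotonicity, $m(0)-m(u)\ge c_2\min\{1,u\}$ for all $u>0$.

Let $T_1=2\lfloor T/4\rfloor$, $T_2=T-T_1$ and $\eta=\eta_{T_1}$. In the first $T_1$ rounds, alternate the losses $g$ and $D-g$. After each pair, the cumulative loss is constant on $S$. The pair ending at round $t$ adds $m(0)-m(\eta_t)\ge c_2\min\{1,\eta\}$ to the regret.

In the last $T_2$ rounds, use the loss $g$. Since $\eta_t\le\eta$ and $g(a)=0$, this adds at least $\sum_{i=0}^{T_2-1}m(\eta i)$. The function $\xi(u)=\min_x\{u\braket gx+\psi(x)\}$ satisfies $\xi(0)=0$ and $\xi(u+\eta)\le\xi(u)+\eta\,m(u)$, so the sum is at least $\xi(\eta T_2)/\eta$. With $y=X(\eta T_2g)$ and $\bar r=\braket gy$, we obtain
\begin{equation}
\label{eq:three}
R^{(T)}\ge c_2\lfloor T/4\rfloor\min\{1,\eta\}+\frac T2\,\bar r+\frac{\psi(y)}\eta.
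\end{equation}

The ball $B(a,2\bar r)$ has $y$-mass at least $1/2$ and $\lambda$-measure at most $C\bar r^n$. Let $r=(4C)^{1/n}\bar r$. If $r\ge1$ or $\eta\ge1$, the right side of~\eqref{eq:three} is $\Omega(T)$. This suffices, because the infimum in the statement is at most $T$. Otherwise, the part of the ball where $y<r^{-n}$ has $y$-mass at most $1/4$, and therefore
\[
\psi(y)\ge\int_{\{y\ge r^{-n}\}}y\,F(y)\,d\lambda\ge\tfrac14F(r^{-n}).
\]
The claim follows from~\eqref{eq:three} and $T\eta+F(r^{-n})/\eta\ge2\sqrt{T\,F(r^{-n})}$.
\end{proof}

When $\psi$ is strongly convex, the upper bound of~\cite[Proposition 4]{k15}, with a tuned learning rate, has the same order. In particular, if $f_\phi(z)=\Theta(z^{1+q})$ as $z\to\infty$, then the rate $T^{1-1/(2+nq)}$ of~\cite{k15} cannot be improved. For the Euclidean regularizer, the best regret is $\Theta(T^{(n+1)/(n+2)})$.

\subsection{Adaptive potentials}

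So far, the regularizers were fixed before the game. Many algorithms instead tune a learning rate or a potential from the observed losses. Examples are AdaHedge~\cite{adahedge}, NormalHedge~\cite{normalhedge} and polynomial weights~\cite{cbl}. With a uniform prior, their weights are still largest at the \emph{leaders}, that is, at the minimizers of the cumulative loss. This property alone forces the logarithmic factor.

\begin{theorem}
\label{thm:adaptive}
Let $M\ge1$. Consider any algorithm whose plays have densities satisfying $x^{(t)}(s')\le M\,x^{(t)}(s)$ for every minimizer $s$ of $L^{(t-1)}$ and every $s'\in S$. For all $T\ge T_0(S,M)$, its worst-case regret is at least
\[
\frac D{80}\sqrt{\frac{n\,T\ln T}{\ln(8M)}}.
\]
\end{theorem}

The proof repeats a two-action game many times, as in the lower bound for branching experts~\cite{gofer}. Between games, a small part of the losing region catches up with the leaders. The algorithm gains little from this, because it cannot put much mass on that part.

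\begin{proof}
Let $d(a,b)=D$, and set
\[
k=\Big\lfloor\frac{n\ln T}{5\ln(8M)}\Big\rfloor,\qquad w=\Big\lfloor\sqrt{\frac T{2k}}\Big\rfloor,\qquad\rho=T^{-1/3},\qquad v_j=\frac v{3^n(8M)^j}\quad(0\le j\le k).
\]
The measure of a ball is continuous in its radius. So by~\eqref{eq:fat}, there are balls $E_j$ centered at $a$ and $F_j$ centered at $b$, each of measure $v_j$ and radius at most $D(v_j/v)^{1/n}\le D/3$.

Let $E_j^+$ and $F_j^+$ be these balls with radii increased by $\rho$. For large $T$ we have $v_j^{1/n}\ge T^{-1/4}$, so the enlargement adds measure $\Ocal(\rho\,v_j^{1-1/n})=\Ocal(T^{-1/12}v_j)$, uniformly in $j$. Hence, for large $T$ and all $j<k$,
\begin{equation}
\label{eq:shell}
\lambda(E_{j+1}^+),\ \lambda(F_{j+1}^+)\le2v_{j+1}=\frac{v_j}{4M}.
\end{equation}
In particular, $E^+_{j+1}\subset E_j$ and $F^+_{j+1}\subset F_j$. Let $\kappa=D/6$ and $h=\min\{d(\cdot,E_0),2\kappa\}-\kappa$. This function is $1$-Lipschitz. It takes its minimum $-\kappa$ on $E_0$ and its maximum $\kappa$ on $F_0$.

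We define a random loss sequence in phases $j=0,\dots,k-1$ of $2w^2$ rounds each, followed by zero losses. We maintain that all points of $E_j\cup F_j$ are leaders at the start of phase $j$.

In the first $w^2$ rounds of the phase, the loss is $\kappa+\gamma_th$. The $\gamma_t$ are independent uniform signs until their sum over the phase reaches $\pm w$, and are zero afterwards. Let $Z$ be the final sum. The algorithm's expected loss is $\kappa w^2$, while the minimum cumulative loss grows by $\kappa w^2-\kappa|Z|$. So the expected regret grows by $\kappa\Exp|Z|$.

To bound this, let $\tau$ be the number of signs drawn and $p=\mathbb P(|Z|=w)$. By optional stopping, $\Exp Z^2=\Exp\tau$. We have $\Exp Z^2\ge pw^2$ and $\Exp\tau\ge(1-p)w^2$. Thus $\Exp Z^2\ge w^2/2$, and $\Exp|Z|\ge\Exp Z^2/w\ge w/2$.

Suppose that $Z\ge0$; the other case is symmetric. The points of $E_j$ are now leaders, and those of $F_j$ trail by exactly $2\kappa Z$. In the next $w^2$ rounds, use the loss
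\[
\frac{2\kappa Z}{w^2}\min\Big\{1,\ \frac{d(s,F_{j+1})}\rho\Big\}.
\]
Its Lipschitz constant is at most $2\kappa/(w\rho)$, which is at most $1$ for large $T$. It takes its maximum everywhere outside $F_{j+1}^+\subset F_j$. So the points of $E_j$ remain leaders throughout, and those of $F_{j+1}$ tie with them at the end, as required for the next phase.

In each of these rounds, the algorithm's density is at most $M\inf_{E_j}x^{(t)}\le M/v_j$ everywhere. By~\eqref{eq:shell}, it puts mass at most $1/4$ on $F^+_{j+1}$. Over these rounds, the regret therefore decreases by at most $\kappa|Z|/2$.

Each phase thus adds at least $\kappa w/4$ to the expected regret. Some realization of the losses has regret at least
\[
\frac{k\kappa w}4=(1+o(1))\,\frac D{24\sqrt{10}}\sqrt{\frac{n\,T\ln T}{\ln(8M)}},
\]
and $24\sqrt{10}<80$.
\end{proof}

%======================================================================
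\section{Concluding Remarks}
\label{sec:conclusion}

We determined the best regret of dual averaging with separable regularizers, on every compact metric space and at every horizon. On uniformly fat sets, the entropy with the Lebesgue measure is asymptotically optimal in this class, up to a constant. On convex sets, Hedge on a cover is optimal in the class at every horizon, again up to a constant. The gap between these methods and chaining therefore comes from separability itself, and cannot be closed by a better analysis, potential or prior.

Some restriction on the dependence of the regularizer on the data is necessary, since a reference measure chosen from the data can reproduce any algorithm. Theorem~\ref{thm:main} allows arbitrary measures and potentials fixed in advance, and Theorem~\ref{thm:adaptive} allows adaptive potentials with the Lebesgue measure. Neither covers all algorithms whose weights use further statistics of each point, such as its variance. The regularizer in Theorem~\ref{thm:main} must also be deterministic: the perturbed leader of~\cite{sn} averages over random linear regularizers, and has regret $\Ocal(\sqrt T)$.

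We did not optimize the constants, and we do not know whether Hedge has the best leading constant among separable methods on uniformly fat sets. Our general lower bound also uses nonconvex losses. It would be interesting to find the analogue of $\Gamma_T$ for smaller classes, such as the losses of online nonparametric regression.

%======================================================================
%======================================================================
\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:center}}

\begin{proof}
We may assume $|Y|\ge2$. All balls are taken in $Y$. Let $G(r)=\exp(\Lambda^2/r^2)$. By hypothesis,
\begin{equation}
\label{eq:G}
d(A,B)\ge r>0\quad\Longrightarrow\quad\min\{|A|,|B|\}\le G(r)-1.
\end{equation}
Splitting an $r$-separated subset of $Y$ into two parts of nearly equal size shows that it has at most $2G(r)-1\le G(r)^2$ points.

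For $s\in Y$, let $r(s)$ be the least $r>0$ with $|B(s,r)|\ge G(r)$. It exists because $|B(s,r)|$ is nondecreasing, right-continuous and eventually at least $2$, while $G$ decreases continuously from $\infty$ to $1$. The inequality then holds for all $r\ge r(s)$. Choose $s_1$ to minimize $r(s)$, and list the other points as $s_2,\dots,s_N$ in order of nonincreasing distance from $s_1$.

Fix $k\ge2$, let $r=d(s_1,s_k)/3$, and let $Y'=\{s\in Y:d(s,s_1)\ge3r\}$. This set contains $s_2,\dots,s_k$. Every $s\in Y'$ satisfies $|B(s,r)|<G(r)$. Indeed, otherwise $r(s_1)\le r(s)\le r$, and the sets $B(s_1,r)$ and $B(s,r)$ contradict~\eqref{eq:G}.

A maximal $r$-separated subset of $Y'$ remains $r$-separated when $s_1$ is added, so it has at most $G(r)^2-1$ points. The balls of radius $r$ around these points cover $Y'$. Hence
\[
k\le1+|Y'|\le1+\big(G(r)^2-1\big)G(r)\le G(r)^3.
\]
It follows that $\ln(k+1)\le2\ln k\le6\Lambda^2/r^2=54\Lambda^2/d(s_1,s_k)^2$.
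\end{proof}

\subsection{Proof of Corollary~\ref{cor:price}}

\begin{proof}
For the lower bound, let $S$ consist of two clusters of $N=\lceil e^{\sqrt T}\rceil$ points each. Distances are $\epsilon=T^{-1/4}$ within a cluster and $1$ between clusters. Proposition~\ref{prop:clusters} gives $\Rsep(S)\ge c_0T^{3/4}$.

Hedge on $N$ actions has regret at most $b\sqrt{(T/2)\ln N}$ when the losses of each round lie in an interval of length $b$~\cite[Theorem 2.2]{cbl}. Run one copy in each cluster, and a third copy to combine these two. This gives
\[
\Rall(S)\le\sqrt{(T/2)\ln2}+\epsilon\sqrt{(T/2)\ln N}\le2\sqrt T.
\]

For the upper bound, let $S$ be arbitrary, $V=\Rall(S)$ and $\epsilon=8VT^{-3/4}$. Let $Y$ be a maximal $\epsilon$-separated subset of $S$, and $m=\min\{T,\lfloor\log_2|Y|\rfloor\}$. Every function from $Y$ to $[0,\epsilon]$ is $1$-Lipschitz, and extends to a nonnegative $1$-Lipschitz function on $S$.

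If $m\ge1$, label $2^m$ points of $Y$ by $\{-1,1\}^m$, and form $m$ blocks of $\lfloor T/m\rfloor$ rounds. In block $j$, give the point with label $z$ the loss $\frac\epsilon2(1+\gamma_tz_j)$, with independent uniform signs $\gamma_t$. Explicitly, let $g_j:S\to[0,\epsilon]$ be a $1$-Lipschitz extension of $\frac\epsilon2(1+z_j)$, and use $g_j$ or $\epsilon-g_j$ according to $\gamma_t$. Use zero losses in the remaining rounds. As in Lemma~\ref{lem:two},
\[
V\ge m\,\epsilon\sqrt{\lfloor T/m\rfloor/8}\ge\frac\epsilon4\sqrt{mT}.
\]
Thus $m\le\sqrt T/4<T$, which also holds if $m=0$. Therefore $\ln(|Y|+1)\le(m+1)\ln2\le\sqrt T$. Using any enumeration of $Y$ in~\eqref{eq:gamma}, and then Lemma~\ref{lem:two},
\[
\Gamma_T(S)\le\epsilon T+DT^{3/4}\le(8+\sqrt8)\,VT^{1/4}.
\]
Proposition~\ref{prop:upper} now gives $\Rsep(S)\le55\,VT^{1/4}$.
\end{proof}

\end{document}
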